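# RATE-OPTIMAL POINTWISE ESTIMATION OF THE CONDITIONAL VARIANCE UNDER LONG MEMORY DESIGN AND MOVING AVERAGE ERRORS

Claude

*Autonomous unpublished manuscript*

This paper studies estimation of the conditional variance $\sigma^2(x)$ in a regression model whose errors form a long memory (LM) moving average with finite fourth moment and LM parameter $H$. The design is independent of the errors and may be any nondegenerate stationary Gaussian process whose autocovariances tend to zero. Suppose that at $x$ the function $\sigma$ has smoothness $s\in(1/2,2]$ and the regression function has Hölder exponent $s/2$, and that the error autocovariance is $ck^{2H-2}(1+O(k^{-\rho}))$, $0\le\rho\le2$. The minimax rate in probability is shown to be
$$n^{-s/(2s+1)}+n^{-(\rho+2-2H)/(2\rho+1)},$$
whatever the memory of the design. It is attained, for known $s$ and $\rho$, by extrapolating a local variogram. For twice differentiable $\sigma$, a differentiable regression function, $\rho>0$ and $H<(8+\rho)/10$, the suitably tuned estimator is asymptotically normal at rate $n^{2/5}$, with the same variance as for independent data. For FARIMA errors this covers every $H\in(1/2,1)$. The estimator of Guo and Koul (2008) converges more slowly, and its limit is nonnormal when $H$ is large.

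**1. Introduction.** We observe $(X_t,Y_t)$, $1\le t\le n$, from a strictly stationary process satisfying

$$Y_t=m(X_t)+\sigma(X_t)u_t,\tag{1.1}$$

$$u_t=\sum_{k=0}^\infty a_k\varepsilon_{t-k},\qquad \sum_{k=0}^\infty a_k^2=1,\qquad E\varepsilon_0^4<\infty .\tag{1.2}$$

The functions $m$ and $\sigma\ge0$ are unknown. The $\varepsilon_t$ are i.i.d. with mean zero and variance one, and are independent of the design $\{X_t\}$. The errors have LM in the sense that, for some $c>0$ and $1/2<H<1$,

$$\gamma(k):=Eu_0u_k\sim ck^{-\alpha},\quad k\to\infty,\qquad \alpha:=2-2H.\tag{1.3}$$

The problem is to estimate $\sigma^2(x)$ at a given point $x$.

Guo and Koul [6] treated this problem for a parametric mean $m=\beta'r$, a twice continuously differentiable $\sigma^2$, and a Gaussian design with LM parameter $h\in(1/2,1)$. Their Theorem 3.1 concerns a kernel average of squared residuals. For $H<(1+h)/2$ it gives a normal limit with normalization $n^{1-h}$. For $H>(1+h)/2$ it gives a nonnormal limit with normalization $n^{2-2H}$. Their bandwidth conditions force both normalizations to be of smaller order than the $n^{2/5}$ available for independent data.

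Kulik and Wichelhaus [8, 9] continued the study of kernel smoothers of squared residuals. They found that small bandwidths give the asymptotics of weakly dependent data, while LM dominates for large bandwidths. The obstacle is present even when $m$ is known. A local average of the $\sigma^2(X_t)u_t^2$ contains the term $\sigma^2(x)n^{-1}\sum_t(u_t^2-1)$, which has order $n^{2H-2}$ when $H>3/4$. To our knowledge, no rate better than $n^{-2/5}+n^{2H-2}$ has been obtained for twice differentiable $\sigma$, and no lower bound reflecting the memory is available.

We show that the term $n^{2H-2}$ can be improved, and we determine by how much. The answer depends on the accuracy of (1.3), which we measure by a number $\rho\in[0,2]$ such that

$$|\gamma(k)-ck^{-\alpha}|\le Mk^{-\alpha-\rho},\qquad k\ge1.\tag{1.4}$$

For $\rho=0$ this follows from (1.3). It holds with $\rho=2$ for fractional Gaussian noise and for every causal invertible FARIMA$(p,H-1/2,q)$ process. It is a time domain analog of the second-order spectral condition used in estimating $H$; see [5, 11].

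The estimator rests on the following observation. If $X_t$ and $X_{t+k}$ are both close to $x$, then $(Y_{t+k}-Y_t)^2/2$ has conditional mean close to $\sigma^2(x)(1-\gamma(k))$. Differencing removes the slow fluctuations of $u_t$ that produce the term $n^{2H-2}$, at the price of the bias $\sigma^2(x)\gamma(k)$. Along the lags $k,2k,4k$ this bias is nearly geometric, so it can be eliminated without knowing $c$ or $H$.

Several ingredients are known. Squared differences at large lags are used for weakly dependent errors in [7], and difference estimators are extrapolated in the lag in [14]. For independent data, differences of observations with nearby covariates appear in [10] and are smoothed by local polynomials in [12]. Our extrapolation is Aitken's $\Delta^2$ method [1]. Our lower bound combines the usual local perturbation of a function, as in [13], with a low frequency perturbation of the spectrum in the spirit of [5].

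Section 2 defines the estimator and bounds its error. If $\sigma$ has smoothness $s\in(1/2,2]$ and $m$ has Hölder exponent $s/2$ at $x$, the rate under (1.4) is

$$\tau_n:=n^{-s/(2s+1)}+n^{-(\rho+2-2H)/(2\rho+1)}.\tag{1.5}$$

The condition on the design involves no rate of decay of its dependence, so $h$ plays no role. That section also shows that the rates of [6] can be strictly improved under the hypotheses of that paper alone, provided $\sigma(x)>0$.

Section 3 proves asymptotic normality with the variance of the independent case. For FARIMA errors, twice differentiable $\sigma$ and differentiable $m$, this holds at rate $n^{2/5}$ for all $1/2<h,H<1$. For instance, at $H=0.95$ and $h=0.8$, a nonnormal limit at rate $n^{1/10}$ is replaced by a normal limit at rate $n^{2/5}$.

Section 4 shows that no estimator improves on (1.5). Hence, for $s=2$, the rate $n^{-2/5}$ is uniformly attainable if and only if $H\le(8+\rho)/10$. Some lemmas and the proof of asymptotic normality are in the Appendix. We do not treat $s>2$ or adaptation to $s$ and $\rho$.

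Limits are taken as $n\to\infty$, and inequalities are meant for large $n$. The letter $C$ denotes constants that do not depend on $n$. We write $\mathcal X$ for the $\sigma$-field of the design, $\sigma_t:=\sigma(X_t)$, $m_t:=m(X_t)$ and $e_t:=\sigma_tu_t$. Conditions (1.1)–(1.3) are assumed throughout.

**2. The estimator and its rate of convergence.** The assumptions on the design and on $m$ and $\sigma$ are local.

ASSUMPTION 1. There is an open set $U$, containing the points at which $\sigma^2$ is estimated, with the following properties. For $p\le4$ and distinct $t_1,\dots,t_p$, the vector $(X_{t_1},\dots,X_{t_p})$ has a density on $U^p$, bounded uniformly in the $t_i$. The marginal density $\varphi$ is positive and continuous on $U$. As $\min_{i\ne j}|t_i-t_j|\to\infty$, the joint density tends to $\varphi(y_1)\cdots\varphi(y_p)$ uniformly on $U^p$.

By Lemma A.1, every nondegenerate stationary Gaussian process whose autocovariances tend to zero satisfies this assumption. This includes the designs of [6].

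ASSUMPTION 2. For some $s\in(1/2,2]$, $M\ge1$ and $\dot\sigma\in[-M,M]$, we have $\sigma(x)\le M$ and, whenever $|y-x|\le1/M$,
$$|\sigma(y)-\sigma(x)-\dot\sigma(y-x)|\le M|y-x|^s,\qquad |m(y)-m(x)|\le M|y-x|^{s/2}.$$

The estimator uses a kernel $K$, a bandwidth $b=b_n$, an integer $L=L_n$ and a constant $\bar\theta$. Put $\theta:=2^{-\alpha}$.

ASSUMPTION 3. $K$ is a bounded symmetric density on $[-1,1]$, $\theta\le\bar\theta<1$, $b\to0$, $nb^2\to\infty$, $\liminf Lb>0$ and $L\le n/16$.

Choosing $\bar\theta$ requires only an upper bound on $H$ that is smaller than one. Corollary 3.1 dispenses with this when $s=\rho=2$.

Let $N:=n-8L$, $\kappa:=\int v^2K(v)\,dv$, $z_t:=(X_t-x)/b$, $K_t:=K(z_t)/b$ and $\hat\varphi:=n^{-1}\sum_{t=1}^nK_t$. For $L<k\le8L$ put
$$\pi_{t,k}:=(1,z_t,z_{t+k},z_tz_{t+k})',\qquad G_k:=\frac1N\sum_{t=1}^NK_tK_{t+k}\pi_{t,k}\pi_{t,k}'.$$
Call the lag $k$ *regular* if the smallest eigenvalue of $G_k$ exceeds $\kappa^2\hat\varphi^2/2$. For such a lag, a local bilinear fit to the halved squared differences has intercept
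$$\hat V(k):=\frac1{2N}\sum_{t=1}^N(1,0,0,0)G_k^{-1}\pi_{t,k}\,K_tK_{t+k}(Y_{t+k}-Y_t)^2 .$$
Let $\mathcal K$ be the set of $k\in(L,2L]$ for which $k$, $2k$ and $4k$ are all regular. Define

$$V_j:=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\hat V(2^jk),\quad j=0,1,2,\qquad \hat\sigma^2(x):=V_0+\frac{V_1-V_0}{1-\hat\theta},\tag{2.1}$$

where $\hat\theta$ is the point of $[0,\bar\theta]$ nearest to $(V_2-V_1)/(V_1-V_0)$. We set $V_j=0$ if $\mathcal K$ is empty, and $\hat\theta=0$ if $V_1=V_0$. Each lag is fitted separately so that the dependence of the design cannot distort the weights given to the different $\gamma(k)$.

To analyze (2.1), let $\mathcal P$ be the set of pairs $i=(t_1,t_2)$ in $\{1,\dots,n\}^2$ with $L<t_2-t_1\le8L$. For a sequence $y_t$ write $\nabla_iy:=y_{t_2}-y_{t_1}$. For fixed $j$,
$$V_j=\frac12\sum_{i\in\mathcal P}w_i(\nabla_iY)^2,$$
where the $\mathcal X$-measurable weights $w_i$ are read off from (2.1). Their dependence on $j$ is suppressed. For every affine function $P$ and every $k\in\mathcal K$, the normal equations give

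$$\sum_{t=1}^Nw_{(t,t+2^jk)}P(X_t,X_{t+2^jk})=P(x,x)/|\mathcal K|.\tag{2.2}$$

We compare the $w_i$ with two simpler systems of weights. Put $\chi_t:=b^{-1}I(|z_t|\le1)$ and $\bar w_i:=\chi_{t_1}\chi_{t_2}/(nL)$. Put $w_i^0:=K_{t_1}K_{t_2}/(NL\varphi^2(x))$ if $t_1\le N$ and $t_2-t_1=2^jk$ for some integer $k\in(L,2L]$, and $w^0_i:=0$ otherwise. By Assumption 1,

$$E\chi_{t_1}\cdots\chi_{t_p}\le Cb^{\nu-p}\quad\text{if }t_1,\dots,t_p\text{ take }\nu\le4\text{ distinct values}.\tag{2.3}$$

In particular, $E\sum_i\bar w_i\le C$. The next lemma is proved in the Appendix.

LEMMA 2.1. *Under Assumptions 1 and 3 there are events $\Omega_n\in\mathcal X$, with $P(\Omega_n)\to1$, on which $\mathcal K\neq\emptyset$ and $|w_i|\le C\bar w_i$ for all $i$ and $j$. Moreover, $\sum_i|w_i-w_i^0|\to_p0$.*

Now let $\Gamma_{ii'}:=\operatorname{Cov}(\nabla_ie,\nabla_{i'}e\mid\mathcal X)$ and
$$S_L:=\sum_{k=1}^Lk^{-2\alpha},\qquad \delta_L:=\sup_{k\ge L}|\gamma(k)-ck^{-\alpha}|,\qquad \eta:=(S_L/n)^{1/2}+\delta_L+b^sL^{-\alpha}.$$
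Write $\sum^{o}$ for summation over those $(i,i')\in\mathcal P^2$ that have a time point in common, and $\sum^{d}$ for summation over the rest. The following lemma expresses the gain from differencing: the squared autocovariances are summed only up to lag $L$, rather than up to lag $n$.

LEMMA 2.2. *Under Assumptions 1–3,*
$$E\sum\nolimits^o\bar w_i\bar w_{i'}\le\frac C{nb},\qquad E\sum\nolimits^d\bar w_i\bar w_{i'}|\Gamma_{ii'}|^p\le C\eta^p,\quad p=0,1,2.$$

PROOF. We have $|\mathcal P|\le7nL$, and each time point belongs to at most $14L$ pairs. By (2.3), the first expectation is at most $C(nL)^{-2}(nLb^{-2}+nL^2b^{-1})\le C/(nb)$.

For disjoint pairs, $E\bar w_i\bar w_{i'}\le C(nL)^{-2}$. This settles $p=0$. It also shows that, for any nonnegative function $g$ on $\mathbb Z$,

$$E\sum\nolimits^d\bar w_i\bar w_{i'}\sum_{t\in i,\;t'\in i'}g(t-t')\le\frac Cn\sum_{k\in\mathbb Z}g(k).\tag{2.4}$$

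Consider $p=2$. Let $i=(t_1,t_2)$, $i'=(t_3,t_4)$ and $D:=|t_1-t_3|$. We may suppose that all four design points lie within $b$ of $x$. If $D<16L$, then
$$\Gamma_{ii'}^2\le C\sum_{t\in i,\;t'\in i'}\gamma^2(t-t')I(|t-t'|\le24L).$$
By (2.4), these terms contribute at most $CS_L/n$.

If $D\ge16L$, the four differences $t-t'$ have the same sign and are at least $D/2\ge L$ in absolute value. Replace each $\gamma(t-t')$ by $c|t-t'|^{-\alpha}$, with error at most $\delta_L$. The mean value theorem gives
$$|\operatorname{Cov}(\nabla_iu,\nabla_{i'}u)|\le CL^2D^{-\alpha-2}+4\delta_L,$$
$$|\operatorname{Cov}(\nabla_iu,u_{t_3})|+|\operatorname{Cov}(u_{t_1},\nabla_{i'}u)|\le CLD^{-\alpha-1}+4\delta_L .$$
Since $\nabla_ie=\sigma_{t_2}\nabla_iu+(\nabla_i\sigma)u_{t_1}$ and $|\nabla_i\sigma|\le Cb^{s/2}$, it follows that
$$|\Gamma_{ii'}|\le C\{D^{-\alpha}(L/D+b^{s/2})^2+\delta_L\}.$$
Each value of $D$ arises from at most $CnL^2$ choices of $(i,i')$. These terms therefore contribute at most
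$$\frac Cn\sum_{D=16L}^n\{L^4D^{-2\alpha-4}+b^{2s}L^{-2\alpha}+\delta_L^2\}\le C\eta^2,$$
where we used $L^{1-2\alpha}\le S_L$. The case $p=1$ follows from $p=0$ and $p=2$ by the Cauchy–Schwarz inequality. □

We can now bound the error of the estimator.

THEOREM 2.1. *Under Assumptions 1–3,*
$$\hat\sigma^2(x)-\sigma^2(x)=O_p\big(b^s+(nb)^{-1/2}+(S_L/n)^{1/2}+\delta_L\big).$$

PROOF. We work on $\Omega_n$. Write $V_j=E(V_j\mid\mathcal X)+Q_j+R_j$, where
$$Q_j:=\frac12\sum_iw_i\{(\nabla_ie)^2-\Gamma_{ii}\},\qquad R_j:=\sum_iw_i\nabla_im\,\nabla_ie .$$
With $F(y,z):=\{\sigma^2(y)+\sigma^2(z)+(m(y)-m(z))^2\}/2$,
$$E(V_j\mid\mathcal X)=\sum_iw_i\{F(X_{t_1},X_{t_2})-\gamma(t_2-t_1)\sigma_{t_1}\sigma_{t_2}\}.$$
On $[x-b,x+b]^2$, each of $F(y,z)$ and $\sigma(y)\sigma(z)$ is within $Cb^s$ of an affine function whose value at $(x,x)$ is $\sigma^2(x)$. Hence (2.2) and $\sum_i|w_i|=O_p(1)$ give
$$B_j:=\sum_iw_iF(X_{t_1},X_{t_2})-\sigma^2(x)=O_p(b^s)$$
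and
$$\sum_iw_i\gamma(t_2-t_1)\sigma_{t_1}\sigma_{t_2}=A\theta^j+O_p(\delta_L+b^sL^{-\alpha}),\qquad A:=\frac{c\,\sigma^2(x)}{|\mathcal K|}\sum_{k\in\mathcal K}k^{-\alpha}.$$
Note that $A$ does not depend on $j$. Thus

$$V_j=\sigma^2(x)-A\theta^j+\xi_j,\qquad \xi_j=B_j+Q_j+R_j+O_p(\eta).\tag{2.5}$$

For a symmetric array $W$ of finite rank and finite Hilbert–Schmidt norm $\|W\|$,

$$\operatorname{Var}\Big(\sum_{k,l}W_{kl}\varepsilon_k\varepsilon_l\Big)=2\|W\|^2+(E\varepsilon_0^4-3)\sum_kW_{kk}^2\le C\|W\|^2.\tag{2.6}$$

Write $\nabla_ie=\sum_kc_i(k)\varepsilon_k$, where $c_i\in\ell^2(\mathbb Z)$ is $\mathcal X$-measurable. Then $\langle c_i,c_{i'}\rangle=\Gamma_{ii'}$. Applying (2.6) conditionally, with $W=\frac12\sum_iw_i\,c_i\otimes c_i$, and using $|\nabla_im|\le Cb^{s/2}$ whenever $\bar w_i\neq0$, we obtain
$$E(Q_j^2\mid\mathcal X)\le C\sum_{i,i'}\bar w_i\bar w_{i'}\Gamma_{ii'}^2,\qquad E(R_j^2\mid\mathcal X)\le Cb^s\sum_{i,i'}\bar w_i\bar w_{i'}|\Gamma_{ii'}|.$$
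Since $|\Gamma_{ii'}|\le C$ whenever $\bar w_i\bar w_{i'}\ne0$, Lemma 2.2 yields

$$Q_j^2=O_p\big((nb)^{-1}+\eta^2\big),\qquad R_j^2=O_p\big(b^s\{(nb)^{-1}+\eta\}\big).\tag{2.7}$$

Therefore $\xi_j=O_p(b^s+(nb)^{-1/2}+\eta)$.

It remains to treat the extrapolation. By (2.5),
$$\hat\sigma^2(x)-\sigma^2(x)-\xi_0=\frac{\xi_1-\xi_0}{1-\theta}+\frac{(V_1-V_0)(\hat\theta-\theta)}{(1-\theta)(1-\hat\theta)} .$$
Projection onto $[0,\bar\theta]$ does not increase the distance from $\theta$, so
$$|V_1-V_0|\,|\hat\theta-\theta|\le|V_2-V_1-\theta(V_1-V_0)|=|\xi_2-\xi_1-\theta(\xi_1-\xi_0)|.$$
Consequently, whether or not $\hat\theta$ is consistent,

$$|\hat\sigma^2(x)-\sigma^2(x)-\xi_0|\le\frac2{(1-\bar\theta)^2}\big(|\xi_1-\xi_0|+|\xi_2-\xi_1|\big).\tag{2.8}$$

This proves the theorem. □

Fix a design satisfying Assumption 1. Let $\mathcal C=\mathcal C(s,\rho,H,M)$ be the class of models (1.1)–(1.4) that satisfy Assumption 2, $c\le M$ and $E\varepsilon_0^4\le M$.

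COROLLARY 2.1. *Let $K$ and $\bar\theta$ be as in Assumption 3, $b=n^{-1/(2s+1)}$ and $L=\lfloor n^{1/(2\min(\rho,s)+1)}/16\rfloor$. Then*
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\,\sup_{\mathcal C}P\big(|\hat\sigma^2(x)-\sigma^2(x)|>\lambda\tau_n\big)=0 .$$

PROOF. Assumption 3 holds because $s>1/2$. The event $\Omega_n$ depends only on the design. On it, every $O_p$ bound in the last proof comes from a moment bound whose constant is uniform over $\mathcal C$.

If $\rho\le s$, use $\delta_L\le ML^{-\alpha-\rho}$ and $S_L\le C(L^{1-2\alpha}+\ln n)$. Both $L^{-\alpha-\rho}$ and $(L^{1-2\alpha}/n)^{1/2}$ have order $n^{-(\alpha+\rho)/(2\rho+1)}$, which gives the claim. If $\rho>s$, then $\mathcal C\subset\mathcal C(s,s,H,M)$, and the rate just obtained for the larger class is $n^{-s/(2s+1)}$. □

The next corollary treats the setting of [6], where no second-order condition is imposed and $r$ is only continuous at $x$. There the least squares estimator meets the requirement on $\tilde\beta$ below; see (A.27) of [6].

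COROLLARY 2.2. *Suppose Assumption 1 holds, $\sigma^2$ is positive and twice continuously differentiable near $x$, and $m=\beta'r$ with $r$ known and continuous at $x$. Let $\tilde\beta-\beta=O_p(n^{H-1})$. Compute* (2.1) *from the residuals $Y_t-\tilde\beta'r(X_t)$, with $K,\bar\theta$ as in Assumption 3 and $b=n^{-1/5}$. If $L/n\to0$ slowly enough (depending on $\gamma$), then*
$$\hat\sigma^2(x)-\sigma^2(x)=O_p(n^{-2/5})+o_p(n^{2H-2}).$$
*For $L=\lfloor n/16\rfloor$, the same holds with $O_p$ in place of $o_p$.*

PROOF. The statistics $V_j$ computed from the $e_t$ satisfy (2.5) with $m=0$ and $s=2$. Let $d_n:=\|\tilde\beta-\beta\|$, and let $\epsilon_n\to0$ be the oscillation of $r$ on $[x-b,x+b]$. Expand the squares, and bound the cross term for each coordinate of $r$ in the same way as $R_j$. This shows that passing to the residuals changes $V_j$ by

$$O_p\big(\epsilon_n^2d_n^2+\epsilon_nd_n\{(nb)^{-1}+\eta\}^{1/2}\big)=o_p\big(n^{-\alpha}+(nb)^{-1}+\eta\big).\tag{2.9}$$

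Absorb this change into $\xi_j$. By (2.8), the bound of Theorem 2.1 holds with an additional term $o_p(n^{-\alpha})$.

By (1.3), $\delta_L=o(L^{-\alpha})$. Hence $\delta_L=o(n^{-\alpha})$ if $n/L$ is bounded or grows slowly enough. Finally, $(S_L/n)^{1/2}$ is $O(n^{-\alpha}(L/n)^{1/2-\alpha})$ if $\alpha<1/2$, and $o(n^{-2/5})$ otherwise. □

**3. Asymptotic distribution of $\hat\sigma^2(x)$.** In this section the tuning constants are chosen to make the last two terms in Theorem 2.1 negligible. We require

$$nb^{2s+1}=O(1),\qquad Lb\to\infty,\qquad L/n\to0,\qquad bS_L\to0,\qquad nb\,\delta_L^2\to0.\tag{3.1}$$

Let $Z_1,Z_2,\dots$ be independent $N(0,1)$ variables, and put
$$\omega^2(x):=\frac{\sigma^4(x)\operatorname{Var}(u_0^2)}{\varphi(x)}\int K^2,\qquad B(x):=\kappa\Big\{\frac{(\sigma^2)''(x)}2+m'(x)^2\Big\}.$$
The Appendix contains the proof of the following result.

THEOREM 3.1. *Suppose Assumptions 1–3 hold at the distinct points $x_1,\dots,x_q$, and* (3.1) *holds.*

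(a) *If $nb^{2s+1}\to0$, then*
$$\big\{\sqrt{nb}\,(\hat\sigma^2(x_l)-\sigma^2(x_l))\big\}_{l\le q}\to_d\{\omega(x_l)Z_l\}_{l\le q}.$$

(b) *If $s=2$, and at each $x_l$ the function $\sigma$ is twice differentiable and $m$ is differentiable, then*
$$\big\{\sqrt{nb}\,(\hat\sigma^2(x_l)-\sigma^2(x_l)-b^2B(x_l))\big\}_{l\le q}\to_d\{\omega(x_l)Z_l\}_{l\le q}.$$

COROLLARY 3.1. *Suppose Assumption 1 holds, $\sigma$ and $m$ are as in Theorem* 3.1(b)*, and $K,\bar\theta$ are as in Assumption 3. Suppose* (1.4) *holds with $0<\rho\le2$ and $H<(8+\rho)/10$. Then the conclusion of Theorem* 3.1(b) *holds for*
$$b=b_0n^{-1/5},\quad b_0>0,\qquad L=\lfloor n^{1/(2\rho+1)}\ln n\rfloor .$$
*For $\rho=2$ this covers every $H\in(1/2,1)$. In that case, if all $\sigma(x_l)>0$, the conclusion also holds for the estimator*
$$V_0+\frac{(V_1-V_0)^2}{2V_1-V_0-V_2},$$
*which uses no information about either memory parameter.*

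PROOF. Up to powers of $\ln n$, the quantity $(S_L/n)^{1/2}+\delta_L$ is bounded by $n^{-(\alpha+\rho)/(2\rho+1)}+n^{-1/2}$. The inequality $(\alpha+\rho)/(2\rho+1)>2/5$ is equivalent to $H<(8+\rho)/10$. This gives the last two conditions in (3.1), and the others are immediate.

If $\rho=2$ and $\sigma(x)>0$, then $A$ in (2.5) has exact order $L^{-\alpha}$, while $\xi_j=O_p(n^{-2/5})=o_p(L^{-\alpha})$. Hence $(V_2-V_1)/(V_1-V_0)\to_p\theta$. With probability tending to one, the displayed estimator therefore equals (2.1) for any fixed $\bar\theta\in(\theta,1)$. □

REMARK 3.1. Suppose $m=\beta'r$ with $r$ differentiable at $x$, and residuals from a consistent $\tilde\beta$ are used. Then $\epsilon_n=O(b)$, and under (3.1) with $s=2$ the left side of (2.9) is $o_p((nb)^{-1/2})$. Theorem 3.1(b) then holds without the term $m'(x)^2$. The resulting bias and variance are those of a local linear fit to the true squared errors from independent data; compare [4].

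**4. A lower bound.** We now show that the rate in Corollary 2.1 is the best possible.

THEOREM 4.1. *Fix $H\in(1/2,1)$, $s\in(1/2,2]$, $\rho\in[0,2]$ and a design satisfying Assumption 1. There are $M_0<\infty$ and $c_*>0$ such that, for all $M\ge M_0$,*
$$\liminf_{n\to\infty}\,\inf_{T_n}\,\sup_{\mathcal C}P\big(|T_n-\sigma^2(x)|\ge c_*\tau_n\big)\ge\frac14,$$
*where the infimum is over all estimators. This remains true if $m=0$ and the errors are restricted to Gaussian* FARIMA$(p,H-1/2,q)$ *processes with $p,q\le1$.*

PROOF. If two laws have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$, by Pinsker's inequality. Every test between them then errs with probability at least $1/4$ under one of the two. It is thus enough to find, for each term of $\tau_n$, two such models in $\mathcal C$ whose values of $\sigma^2(x)$ differ by at least a constant multiple of that term.

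For an even integrable function $f$ on $[-\pi,\pi]$, let $T(f)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int f(\lambda)e^{\mathbf i(t-t')\lambda}d\lambda$. Our base model $P_0$ has $m=0$, $\sigma\equiv1$ and Gaussian FARIMA$(0,d,0)$ errors of unit variance, where $d=H-1/2$. Their covariance matrix is $\Sigma:=T(f_0)$, with $f_0(\lambda)=C_H|1-e^{\mathbf i\lambda}|^{\alpha-1}$. By Theorem 13.2.1 of [3] and Stirling's series,

$$\gamma_0(k)=\frac{\Gamma(1-d)\Gamma(k+d)}{\Gamma(d)\Gamma(k+1-d)}=c_0k^{-\alpha}(1+O(k^{-2})).\tag{4.1}$$

The same formula with $-d$ in place of $d$ shows that the Fourier coefficients of $1/f_0$ are absolutely summable.

We shall use the matrix inequality

$$\Sigma^{-1}\le T(1/f_0).\tag{4.2}$$

To see it, let $v,y\in\mathbb R^n$ have Fourier transforms $\hat v,\hat y$. Integrating $2\operatorname{Re}(\hat v\bar{\hat y})-f_0|\hat y|^2\le|\hat v|^2/f_0$ gives $2v'y-y'\Sigma y\le v'T(1/f_0)v$. Now maximize over $y$.

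*The first term.* Let $b=n^{-1/(2s+1)}$ and let $c_1\in(0,1)$ be small. Obtain $P_1$ from $P_0$ by taking
$$\sigma(y)=1+c_1b^s\big(1-(y-x)^2/b^2\big)_+^3.$$
Both models belong to $\mathcal C$ for large $M$, and their values of $\sigma^2(x)$ differ by at least $2c_1b^s$.

Let $\Lambda$ be the diagonal matrix with entries $\Lambda_t:=\sigma_t-1\ge0$. Given $\mathcal X$, the covariance matrix of the responses under $P_1$ is $(I+\Lambda)\Sigma(I+\Lambda)$. The conditional divergence of $P_1$ from $P_0$ is therefore
$$\sum_t\{\Lambda_t-\ln(1+\Lambda_t)\}+\frac12\operatorname{tr}(\Sigma^{-1}\Lambda\Sigma\Lambda).$$
By (4.2) and $|\gamma_0|\le1$, the trace is at most $\sum_{t,t'}|T(1/f_0)_{tt'}|\Lambda_t\Lambda_{t'}\le C\sum_t\Lambda_t^2$. Taking expectations, the divergence is at most $Cc_1^2nb^{2s+1}=Cc_1^2$.

*The second term.* Put $\ell:=n^{1/(2\rho+1)}$, $\Delta:=c_1\ell^{-\rho}$, $a:=e^{-1/\ell}$ and
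$$\psi(\lambda):=\frac{(1-a)^2}{|1-ae^{\mathbf i\lambda}|^2}=\sum_{j\in\mathbb Z}p_je^{\mathbf ij\lambda},\qquad p_j:=\frac{1-a}{1+a}\,a^{|j|}.$$
The $p_j$ form a symmetric probability distribution with variance $O(\ell^2)$. Also $\psi\le1$, and $\psi(\lambda)$ lies between two constant multiples of $(1+\ell^2\lambda^2)^{-1}$.

Under $P_2$, let $\{Y_t\}$ be a centered stationary Gaussian process, independent of the design, with covariance matrices $T(f_0(1+\Delta\psi))$. This is a FARIMA$(1,d,1)$ process, since $1+\Delta\psi$ is a ratio of positive trigonometric polynomials of degree one. Its autocovariance is $\gamma_0+\Delta g$, where $g(k):=\sum_jp_j\gamma_0(k-j)$. Thus $\sigma^2\equiv1+\Delta g(0)$ under $P_2$. As $g(0)=(2\pi)^{-1}\int f_0\psi$ has exact order $\ell^{-\alpha}$, the separation from $P_0$ has exact order
$$\ell^{-\alpha-\rho}=n^{-(\rho+2-2H)/(2\rho+1)}.$$

To check that $P_2\in\mathcal C$, we show that

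$$|g(k)-c_0k^{-\alpha}|\le Ck^{-\alpha}\min\{1,(\ell/k)^2\},\qquad k\ge1.\tag{4.3}$$

For $k\le\ell$, use $|g(k)|\le g(0)\le Ck^{-\alpha}$. For $k>\ell$, split the sum $\sum_jp_j\{\gamma_0(k-j)-c_0k^{-\alpha}\}$ at $|j|=k/2$. By (4.1), Taylor's formula and the symmetry of $p_j$, the part with $|j|\le k/2$ is $O(\ell^2k^{-\alpha-2})$. The absolute value of the other part is at most
$$\max_{|j|>k/2}p_j\sum_{|l|\le k}\gamma_0(l)+Ck^{-\alpha}\sum_{|j|>k/2}p_j\le Ck^{-\alpha}(1+k/\ell)e^{-k/(2\ell)}.$$
This proves (4.3). Since $\rho\le2$, we get $\Delta|g(k)-c_0k^{-\alpha}|\le Ck^{-\alpha-\rho}$. So the standardized errors satisfy (1.3) and (1.4), with $c=c_0(1+\Delta)/(1+\Delta g(0))$ and a constant $M$ free of $n$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Delta\Sigma^{-1}T(f_0\psi)$. They lie in $[0,\Delta]$. By (4.2), the divergence of $P_2$ from $P_0$ is
$$\frac12\sum_t\{\mu_t-\ln(1+\mu_t)\}\le\frac\Delta4\sum_t\mu_t\le\frac{\Delta^2}4\operatorname{tr}\{T(1/f_0)T(f_0\psi)\}.$$
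With $\mathcal D_n(\lambda):=\sum_{t=1}^ne^{\mathbf it\lambda}$, the last trace equals
$$\frac1{(2\pi)^2}\iint|\mathcal D_n(\lambda')|^2\,\frac{f_0(\lambda)\psi(\lambda)}{f_0(\lambda-\lambda')}\,d\lambda\,d\lambda'.$$
We have $1/f_0(\lambda-\lambda')\le C(|\lambda|^{1-\alpha}+|\lambda'|^{1-\alpha})$, $\int|\mathcal D_n|^2=2\pi n$ and $\int|\mathcal D_n(\lambda)|^2|\lambda|^{1-\alpha}d\lambda\le Cn^\alpha$. Hence the trace is at most
$$Cn\int\psi+Cn^\alpha g(0)\le C\{n/\ell+(n/\ell)^\alpha\}\le Cn/\ell .$$
The divergence is thus at most $Cc_1^2n\ell^{-1-2\rho}=Cc_1^2$. Taking $c_1$ small enough completes the proof. □

## APPENDIX

We begin with two facts about the design.

LEMMA A.1. *A stationary Gaussian process with positive variance and autocovariances tending to zero satisfies Assumption 1 with $U=\mathbb R$.*

PROOF. For such a process, the covariance matrix of any finite set of distinct coordinates is nonsingular; see Proposition 5.1.1 of [3]. From any sequence of tuples $t_1<\dots<t_p$ we can extract a subsequence along which each gap is constant or tends to infinity. Along it, the covariance matrices converge to a block diagonal matrix with nonsingular blocks. The determinants are therefore bounded away from zero, so the densities are uniformly bounded. If all gaps tend to infinity, the limit matrix is diagonal and the densities converge uniformly to the product density. □

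LEMMA A.2. *Suppose Assumptions 1 and 3 hold. Let $g_1,g_2$ be bounded measurable functions vanishing outside $[-1,1]$. Then $(nb)^{-1}\sum_{t\le n}g_1(z_t)\to\varphi(x)\int g_1$ in mean square, and*
$$\max_{L<k\le8L}E\Big(\frac1{Nb^2}\sum_{t=1}^Ng_1(z_t)g_2(z_{t+k})-\varphi^2(x)\int g_1\int g_2\Big)^2\to0 .$$

PROOF. Put $y_t:=b^{-2}g_1(z_t)g_2(z_{t+k})$ and $\mu:=\varphi^2(x)\int g_1\int g_2$. Since $L\to\infty$, Assumption 1 gives $Ey_t\to\mu$ uniformly in $k$.

By (2.3), $Ey_ty_{t'}$ is $O(b^{-2})$ if $|t-t'|\in\{0,k\}$, and is bounded otherwise. Fix an integer $R$. If $|t-t'|$ is at distance more than $R$ from both $0$ and $k$, Assumption 1 gives $|Ey_ty_{t'}-\mu^2|\le\epsilon(R)+o(1)$, where $\epsilon(R)\to0$ as $R\to\infty$. So the second moment of $N^{-1}\sum_ty_t$ differs from $\mu^2$ by at most
$$C\{(nb^2)^{-1}+R/n\}+\epsilon(R)+o(1),$$
uniformly in $k$. Let $n\to\infty$ and then $R\to\infty$. The first claim follows by the same argument with $y_t=b^{-1}g_1(z_t)$. □

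PROOF OF LEMMA 2.1. By Lemma A.2, $\hat\varphi\to_p\varphi(x)$ and $\max_kE\|G_k-G\|^2\to0$, where $G:=\varphi^2(x)\operatorname{diag}(1,\kappa,\kappa,\kappa^2)$. The smallest eigenvalue of $G$ is $\kappa^2\varphi^2(x)$. So the probability that a given lag is not regular tends to zero, uniformly in the lag. Hence $E(1-|\mathcal K|/L)\to0$. Take
$$\Omega_n:=\{|\mathcal K|\ge L/2,\ \hat\varphi\ge\varphi(x)/2\}.$$
On this event $\|G_k^{-1}\|\le C$ for every regular $k$. Since $N\ge n/2$, this gives $|w_i|\le C\bar w_i$.

For $L<k\le2L$, put $\nu_k:=\|L|\mathcal K|^{-1}G_{2^jk}^{-1}-G^{-1}\|$ if $k\in\mathcal K$, and $\nu_k:=\|G^{-1}\|$ otherwise. The variables $\nu_kI_{\Omega_n}$ are uniformly bounded and tend to zero in probability uniformly in $k$. Thus $\max_kE\nu_k^2I_{\Omega_n}\to0$. Now
$$\sum_i|w_i-w_i^0|\le\frac CL\sum_{L<k\le2L}\nu_k\cdot\frac1N\sum_{t=1}^N\chi_t\chi_{t+2^jk}.$$
By Lemma A.2, the inner averages have bounded second moments. The Cauchy–Schwarz inequality shows that the expectation of the right side over $\Omega_n$ tends to zero. □

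PROOF OF THEOREM 3.1. By (3.1), $\eta=o((nb)^{-1/2})$, and then $R_j=o_p((nb)^{-1/2})$ by (2.7). In view of (2.5) and (2.8), it remains to study $B_j$ and $Q_j$.

In case (a), $B_j=O_p(b^s)$ is negligible. In case (b), uniformly for $|v|,|v'|\le1$, the function $F(x+bv,x+bv')-\sigma^2(x)$ equals a linear function of $(v,v')$ plus
$$b^2\big\{(\sigma^2)''(x)(v^2+v'^2)/4+m'(x)^2(v-v')^2/2+o(1)\big\}.$$
The linear part contributes nothing to $B_j$, by (2.2). In the remaining part, Lemma 2.1 allows us to replace $w_i$ by $w_i^0$. Lemma A.2 then gives $B_j=b^2B(x)+o_p(b^2)$ for each $j$.

We turn to $Q_j$. For a fixed integer $J$, put
$$u_t^J:=\sum_{k=0}^Ja_k\varepsilon_{t-k},\qquad \zeta_t:=(u_t^J)^2-E(u_0^J)^2,\qquad T^J(x):=\frac{\sigma^2(x)}{n\varphi(x)}\sum_{t=1}^nK_t\zeta_t .$$
Steps 1–3 show that, for each $\epsilon>0$ and $j=0,1,2$,

$$\lim_{J\to\infty}\limsup_{n\to\infty}P\big(\sqrt{nb}\,|Q_j-T^J(x)|>\epsilon\big)=0.\tag{A.1}$$

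*Step 1: truncation.* Define $Q_j^J$ and $c_i^J$ like $Q_j$ and $c_i$, with $u^J$ in place of $u$. Let $W_i:=c_i\otimes c_i-c_i^J\otimes c_i^J$. By (2.6), on $\Omega_n$,
$$E\{(Q_j-Q_j^J)^2\mid\mathcal X\}\le C\sum_{i,i'}\bar w_i\bar w_{i'}|\langle W_i,W_{i'}\rangle|.$$
For pairs with a common time point, use $\|W_i\|^2\le C\|c_i-c_i^J\|^2\le C\sum_{k>J}a_k^2$, valid when $\bar w_i\ne0$, together with Lemma 2.2. For disjoint pairs, use
$$\langle W_i,W_{i'}\rangle=\Gamma_{ii'}^2-\langle c_i,c_{i'}^J\rangle^2-\langle c_i^J,c_{i'}\rangle^2+\langle c_i^J,c_{i'}^J\rangle^2 .$$
Lemma 2.2 handles the first term. The sequences $k\mapsto Eu_ku_0^J$ and $k\mapsto Eu_k^Ju_0^J$ are square summable, since the former is a finite combination of shifts of $(a_k)$ and the latter has finite support. So by (2.4) the other three terms contribute at most $C_J/n$. Altogether,
$$nb\,E(Q_j-Q_j^J)^2I_{\Omega_n}\le C\sum_{k>J}a_k^2+Cnb\,\eta^2+C_Jb,$$
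with $C$ free of $J$. The right side tends to zero when $n\to\infty$ and then $J\to\infty$.

*Step 2: the cross products.* Let $L>J$ and $d_t:=\frac12\sum_{i\ni t}w_i$. Then
$$Q_j^J=\sum_td_t\sigma_t^2\zeta_t-\sum_iw_i\sigma_{t_1}\sigma_{t_2}u_{t_1}^Ju_{t_2}^J .$$
For $(t_1,t_2),(t_3,t_4)\in\mathcal P$, the moment $Eu_{t_1}^Ju_{t_2}^Ju_{t_3}^Ju_{t_4}^J$ vanishes unless $|t_1-t_3|\le J$ and $|t_2-t_4|\le J$. Indeed, otherwise the earliest or the latest factor is independent of the other three. By (2.3), the second moment of the last sum over $\Omega_n$ is therefore at most $C_JnL(nLb)^{-2}$. This is $o((nb)^{-1})$ because $Lb\to\infty$.

*Step 3: the weights $d_t$.* Since $\{\zeta_t\}$ is $J$-dependent, any $\mathcal X$-measurable coefficients $y_t$ satisfy

$$E\Big\{\Big(\sum_ty_t\zeta_t\Big)^2\Bigm|\mathcal X\Big\}\le C_J\sum_ty_t^2.\tag{A.2}$$

Also, $\sigma_t\to\sigma(x)$ uniformly over $|z_t|\le1$. So (A.1) will follow from

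$$nb\sum_t\Big(d_t-\frac{K_t}{n\varphi(x)}\Big)^2\to_p0.\tag{A.3}$$

Define $d_t^0$ and $\bar d_t$ like $d_t$, from $w_i^0$ and $\bar w_i$. By (2.3) and $Lb\to\infty$, we have $E\bar d_t^{\,p}\le Cn^{-p}b^{1-p}$ for $p=2,3$. On $\Omega_n$, $|d_t-d_t^0|\le C\bar d_t$. Hence, by the Cauchy–Schwarz inequality and Lemma 2.1,
$$\sum_t(d_t-d_t^0)^2\le C\Big(\sum_i|w_i-w_i^0|\Big)^{1/2}\Big(\sum_t\bar d_t^{\,3}\Big)^{1/2}=o_p((nb)^{-1}).$$
It thus suffices to prove (A.3) for $d_t^0$. The at most $16L$ indices outside $(8L,N]$ contribute $O(L/n)$ in expectation. For $8L<t\le N$,
$$d_t^0=\frac{K_tU_t}{N\varphi(x)},\qquad U_t:=\frac1{2L\varphi(x)}\sum_{L<k\le2L}(K_{t+2^jk}+K_{t-2^jk}).$$
By Assumption 1, both $E\chi_t$ and $E\chi_tU_t$ tend to $2\varphi(x)$. So does $E\chi_tU_t^2$. Indeed, in its expansion the terms with equal indices contribute $O((Lb)^{-1})$, and those with distinct indices at distance at most $R$ contribute $O(R/L)$. In the others the density factorizes up to $\epsilon(R)$, as in Lemma A.2. Thus $E\chi_t(U_t-1)^2\to0$. Since $K_t^2\le C\chi_t/b$ and $N/n\to1$, this proves (A.3), and hence (A.1).

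*Step 4: the normal limit.* Call $t$ a visit if $X_t$ is within $b$ of one of $x_1,\dots,x_q$. Call a visit isolated if no other visit occurs within distance $J$ of it. By Assumption 1, the expected number of visits that are not isolated is $O(nb^2)=o(nb)$. By (A.2), their contribution to each $\sqrt{nb}\,T^J(x_l)$ is $o_p(1)$.

Given $\mathcal X$, the $\zeta_t$ at the isolated visits are i.i.d., centered and of finite variance. For small $b$, each of them enters at most one of the $q$ sums. Their coefficients in $\sqrt{nb}\,T^J(x_l)$ are uniformly $O((nb)^{-1/2})$. By Lemma A.2, the sum of the squared coefficients tends in probability to $\sigma^4(x_l)\int K^2/\varphi(x_l)$.

The Lindeberg theorem, applied conditionally, now shows that the $\sqrt{nb}\,T^J(x_l)$ converge jointly to independent centered normal variables, with variances $\sigma^4(x_l)\operatorname{Var}(\zeta_0)\int K^2/\varphi(x_l)$. As $J\to\infty$, $u_0^J\to u_0$ in fourth mean, so these variances tend to $\omega^2(x_l)$.

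By (A.1) and the approximation theorem for weak convergence (Theorem 3.2 of [2]), the variables $\sqrt{nb}\,Q_0$ at the $q$ points converge jointly to $\{\omega(x_l)Z_l\}$. Since $T^J$ does not depend on $j$, (A.1) also gives $Q_j-Q_0=o_p((nb)^{-1/2})$. The right side of (2.8) is therefore $o_p((nb)^{-1/2})$, and both parts of the theorem follow. □
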